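# Adversarial Rewards Cost Only a Constant Factor in Cooperative Bandits with Asynchronous Agents and Constrained Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the feedback-constrained cooperative bandit model of Yang et al., agents act at different rates and may pull any arm, but each observes only its local arms. The existing analysis rests on i.i.d. rewards. We show that, for randomly activated agents, this assumption is worth only a constant factor in worst-case regret. On every network and for every horizon, any vector of per-arm regret guarantees that is attainable for Bernoulli rewards is attainable against an adaptive adversary, up to a universal constant. There is no logarithmic loss and no additive term. The proof converts observations into fair coins that drive a stationary Markov chain, whose state decides which arms are sampled.

## A Motivating Question and Examples

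The `FC-CMA2B` model of Yang et al. [1] adds two features to cooperative bandits. Agents act at different rates, and an agent may pull any arm but sees the rewards of its local arms only. The main message of [1] is that slow agents need not slow down the system: by following lower confidence bounds, the algorithm `AAE-LCB` obtains a regret governed by the agents that hold the optimal arm. Confidence bounds presuppose stable rewards, however, and the applications proposed in [1] need not provide them.

**Routing.** A gateway measures only the paths in its own private network. Delays on those paths change with the traffic, including the traffic sent by the gateways themselves.

**Crowdsourcing.** A platform tracks only its registered workers. Their effort changes over time and reacts to the tasks they have been given.

We therefore ask: *which guarantees of a feedback-constrained system survive when rewards are adversarial?*

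There is a reason to expect a loss. With i.i.d. rewards, arms can wait: an agent may test its arms one after another, and old samples remain valid. Against an adversary, an unobserved round is lost for good, so all arms compete for their agents at all times.

We prove that every worst-case guarantee survives up to a universal constant (Theorem 3), including guarantees that depend on which arm is best. Avoiding logarithmic losses matters here, since natural networks differ from one another by factors as small as $\sqrt{\log\log K}$, where $K$ is the number of arms (Section F).

The result is information-theoretic. The policy comes from the minimax theorem, we give no efficient implementation, and the constants are not optimized. We also replace the periodic decision rounds of [1] by random ones. Section C shows that periodic rounds can force linear regret against an adversary.

## B Literature Review

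Heterogeneous and asynchronous agents with stochastic rewards are studied in [1, 2, 3]. Cooperative nonstochastic bandits are studied in [4, 5, 6], where every pull yields feedback and the difficulty lies in communication. Random activation of agents appears in [7], with full information. To our knowledge, `FC-CMA2B` has not been analyzed with nonstochastic rewards.

Two single-learner models are close to ours. Esposito et al. [8] determine the adversarial regret under random feedback graphs up to polylogarithmic factors. Their learner acts before the graph is drawn, whereas our agents know their local sets and must decide how to share them. Gabbianelli et al. [9] obtain adversarial bounds that scale with how often the comparator is observed. Their observations are free and come from a fixed distribution, whereas ours are chosen adaptively and cost regret.

Stochastic and adversarial regret can differ polynomially under restricted feedback [10]. For ordinary bandits, both minimax regrets are of order $\sqrt{KT}$ [11]. Lattimore [12] characterized the attainable vectors of per-arm guarantees for one agent with stochastic rewards, and left a gap in the adversarial case. Theorem 3 shows that there is no such gap beyond constants, for one agent or for any network.

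Several of our tools are borrowed. The passage to a Bayesian problem follows [13, 14, 15], but we use no information ratio and no regularizer. The instances in our lower bound adapt those of [12]. The scale $2^{2^k}$ is that of generic chaining [16], the measure in Section E.1 is of Widom–Rowlinson type [17], and the walk in Section E.3 is a form of coin betting [18]. Our contribution is to control sampling by a stationary chain, and to construct its stationary law for an arbitrary network.

## C Model and Summary of Notations

There are $K\ge2$ arms and finitely many agents. Agent $j$ has a local set $\mathcal K_j$ and an action rate $\theta_j>0$. Time counts the decisions of the whole system, so $\sum_j\theta_j=1$. The aggregate rate of arm $i$ is $\Theta_i=\sum_{j:i\in\mathcal K_j}\theta_j>0$. Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary, who knows all earlier activations and pulls, fixes rewards $g_t\in[0,1]^K$.
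2. An agent $j_t$ is drawn independently with probabilities $(\theta_j)$, as with independent Poisson clocks.
3. This agent pulls any arm $I_t$. The reward $g_t(I_t)$ is observed only if $I_t\in\mathcal K_{j_t}$.

The agents know the network and $T$, share randomness, and broadcast their actions and observations without delay. The regret against arm $i$ is
$$R_T(i)=\mathbb E\sum_{t=1}^T\big(g_t(i)-g_t(I_t)\big).$$

A vector $B\in(0,\infty)^K$ is *stochastically achievable* if one policy satisfies $R_T(i)\le B_i$ for every i.i.d. Bernoulli instance and every arm $i$ that is optimal in it. It is *adversarially achievable* if one policy satisfies $R_T(i)\le B_i$ for every adversary and every $i$. The second property implies the first.

**Why activations are random.** Suppose that two agents with $\mathcal K_j=\{j\}$ alternate, and that $T$ is even. Let every reward be $1/2$, except that in the rounds of agent 1, arm 2 pays either always 0 or always 1. The two cases are indistinguishable, so one of them forces regret at least $T/8$.

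Table 1: Main notations

| Notation | Description |
|---|---|
| $B_i$ | Target regret against arm $i$ |
| $\mathcal P_N$ | Observation rates if each agent could watch $N$ arms at once |
| $N_k$ | $N_0=1$, and $N_k=2^{2^k}$ for $k\ge1$ |
| $k_i,\ \rho_{i,k}$ | Depth of arm $i$, and its rate at level $k$ |
| $\beta_i,\ \tau_i$ | Error scale of arm $i$, and $\tau_i=\beta_i^2/T$ |
| $F,\ \lambda$ | Stationary density of the walk, and $\lambda=-\nabla\log F$ |
| $\mathrm{kl}(p,q)$ | Divergence between Bernoulli distributions |

## D Regret Results

An *$N$-assignment* is a matrix $(a_{ij})$ with entries in $[0,1]$ such that $a_{ij}=0$ for $i\notin\mathcal K_j$ and $\sum_i a_{ij}\le N$ for every $j$. Let $\mathcal P_N$ be the set of the resulting rate vectors $(\sum_j\theta_ja_{ij})_i$. This set is convex and closed under lowering coordinates toward zero. The observation probabilities of any single round lie in $\mathcal P_1$.

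A *plan* gives each arm a depth $k_i\in\{0,1,\dots\}$ and positive rates $\rho_{i,0},\dots,\rho_{i,k_i}$. We require $(\rho_{i,k})_i\in\mathcal P_{N_k}$ for each $k$, where $\rho_{i,k}=0$ for $k>k_i$. Informally, only about one arm in $N_k$ collects $2^k$ units of favorable evidence by chance, so an agent can promise its time to $N_k$ arms at level $k$.

**Definition 1.** A vector with $B_1\le\dots\le B_K$ is *admissible* if there are a plan and numbers $0<\beta_i\le\max\{B_i,B_2\}$ such that
$$\sum_{k=0}^{k_i}\frac{2^k}{\rho_{i,k}}\le\tau_i:=\frac{\beta_i^2}{T}\quad\text{for every }i,\tag{1}$$
$$\sum_i\Big(\frac T{\beta_i}+\beta_ie^{-2^{k_i}}\Big)\le B_1.\tag{2}$$

Arms are always numbered so that $B$ is nondecreasing.

**Theorem 1 (Lower Bound for Stochastic Rewards)** *If $B$ is stochastically achievable and $B_K\le10^{-5}T$, then $10^6B$ is admissible, with $\beta_i=10^6\max\{B_i,B_2\}$.*

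**Theorem 2 (Upper Bound for Adversarial Rewards)** *If $B$ is admissible, then $10^4B$ is adversarially achievable.*

Together they give the main result.

**Theorem 3 (Equivalence of the Two Reward Models)** *For every network, every horizon and every $B$, if $B$ is stochastically achievable, then $10^{10}B$ is adversarially achievable.*

## E Proofs and Analysis

The first three subsections build the Markov chain used in Theorem 2. The remaining three prove the theorems.

### E.1 Analysis of a Covering Measure

Fix a plan and numbers $\tau_i$ satisfying (1). Replace $\rho_{i,k}$ by $\min\{\rho_{i,k},4^k/\tau_i\}$, which still defines a plan. Put $h_{i,k}=2^k/\rho_{i,k}$ and $z_{i,k}=\sum_{l<k}h_{i,l}$, with $z_{i,-1}=z_{i,0}=0$. Then, for $0\le k\le k_i$,
$$2^k/\tau_i\le\rho_{i,k}\le4^k/\tau_i,\qquad z_{i,k_i+1}\le3\tau_i.\tag{3}$$

Call $(i,k)$ a *pair* if $1\le k\le k_i$. Give agent $j$ a circle of length $\theta_j$, and let $\Omega$ be the disjoint union of the circles. For each $k\ge1$, take an $N_k$-assignment $a$ realizing $(\rho_{i,k})_i$. Lay half-open arcs of lengths $\theta_ja_{ij}$ end to end around circle $j$, as in McNaughton's scheduling rule [19]. The arcs of arm $i$ form a set $U_{i,k}\subseteq\Omega$ of length $\rho_{i,k}$. For each $k$, every point lies in at most $N_k$ of these sets.

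Write $|\cdot|$ for area in $\Omega\times[0,\infty)$. Each pair has a *column* $C_{i,k}=U_{i,k}\times[0,\infty)$ and a *box* $Q_{i,k}=U_{i,k}\times[0,h_{i,k})$ of area $2^k$. For $y\in[0,\infty)^K$, define
$$V(y)=\bigcup_{\text{pairs }(i,k)}U_{i,k}\times\big[0,(y_i-z_{i,k})_+\big),\qquad w(y)=\exp\Big(-10\sum_i\rho_{i,0}y_i-10|V(y)|\Big).$$

Let $Y$ have density proportional to $w(y)\prod_iy_i$. Equivalently, let $\Pr^\circ$ make the $y_i$ independent Gamma variables of shape 2 and rate $10\rho_{i,0}$, and tilt this law by $e^{-10|V(y)|}$.

An arm pays nothing to grow into an area that other arms already cover. The next lemma shows that such sharing changes only the constant in the exponent.

**Lemma 1** *For every measurable $W_0$ of finite area, $\Pr(V(Y)\supseteq W_0)\le e^{-9|W_0|}$.*

### E.2 A Proof for Lemma 1

Let $c_k=2^{-k}/N_k$. For a set $\Pi$ of pairs and a region $W$, define
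$$Z(\Pi,W)=\mathbb E^\circ\Big[e^{-10|V(y)\setminus W|}\prod_{(i,k)\notin\Pi}\mathbf 1\{y_i\le z_{i,k}\}\Big],\qquad \varphi(\Pi,W)=\sum_{(i,k)\in\Pi}c_k|W\cap C_{i,k}|.$$
Each point lies in at most $N_k$ columns of level $k$, so enlarging $W$ raises $\varphi$ by at most the added area. Set
$$G(\Pi,W)=\log Z(\Pi,W)-\log Z(\Pi,\emptyset)-\varphi(\Pi,W).$$

Choose $(\Pi,W)$ to maximize $G$, where $W$ ranges over the finitely many unions of $W_0$ with boxes. We show in three steps that the maximum is at most 0.

Let $p_{i,k}$ be the probability of $y_i>z_{i,k}$ under the tilted law whose normalizing constant is $Z(\Pi,W)$. Call a pair *heavy* if it belongs to $\Pi$ and $|W\cap C_{i,k}|\ge1$.

(1) We first show that
$$p_{i,k}\le c_k/10\quad\text{whenever $k=1$ or $(i,k-1)$ is not heavy.}\tag{4}$$
For $k=1$, the tilt is nonincreasing in $y_i$ when the other coordinates are fixed. Hence $p_{i,1}\le\Pr^\circ(y_i>1/\rho_{i,0})=11e^{-10}\le c_1/10$.

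Let $k\ge2$. If $(i,k-1)\notin\Pi$, then $p_{i,k}=0$. Otherwise the box $Q=Q_{i,k-1}$ satisfies $|Q\setminus W|\ge2^{k-1}-1\ge2^{k-2}$. The event $y_i>z_{i,k}$ forces $V(y)\supseteq Q$, so
$$p_{i,k}\le e^{-10|Q\setminus W|}\,\frac{Z(\Pi,W\cup Q)}{Z(\Pi,W)}\le e^{-9|Q\setminus W|}\le e^{-9\cdot2^{k-2}}\le\frac{c_k}{10}.$$
The second inequality follows from $G(\Pi,W\cup Q)\le G(\Pi,W)$.

(2) Next, no pair is heavy. Otherwise, take a heavy pair $(i,k)$ with the smallest $k$, so that (4) applies, and delete it from $\Pi$. This multiplies $Z(\Pi,W)$ by $1-p_{i,k}$, does not increase $Z(\Pi,\emptyset)$, and lowers $\varphi$ by at least $c_k$. So $G$ grows by at least $c_k+\log(1-c_k/10)>0$, which contradicts maximality.

(3) Thus (4) holds for all pairs. The ratio $Z(\Pi,\emptyset)/Z(\Pi,W)$ is the tilted expectation of $e^{-10|V(y)\cap W|}$. By Jensen's inequality,
$$\frac{Z(\Pi,\emptyset)}{Z(\Pi,W)}\ge\exp\Big(-10\sum_{(i,k)\in\Pi}p_{i,k}|W\cap C_{i,k}|\Big)\ge e^{-\varphi(\Pi,W)}.$$
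Hence the maximum of $G$ is at most 0.

In particular, $G(\Pi_0,W_0)\le0$ for the set $\Pi_0$ of all pairs. Since $\varphi(\Pi_0,W_0)\le|W_0|$,
$$\Pr(V(Y)\supseteq W_0)\le e^{-10|W_0|}\frac{Z(\Pi_0,W_0)}{Z(\Pi_0,\emptyset)}\le e^{-9|W_0|}.\qquad\blacksquare$$

### E.3 Analysis of the Walk

Given $Y$, draw each $X_i$ uniformly from $[0,Y_i]$, independently. Then $X$ has density
$$F(x)=c\int_{y\ge x}w(y)\,dy\qquad\text{on }[0,\infty)^K,$$
where $c$ is a normalizing constant. In each coordinate, $F$ is continuously differentiable and decreases strictly to 0. It is also convex in each coordinate, because $w$ is nonincreasing. Let $\lambda=-\nabla\log F$.

**Lemma 2** *The following hold.*

*(a) $\lambda(x)\in20\,\mathcal P_1$ for all $x$.*

*(b) $\lambda_i(x)\le11\sum_{k=0}^{k_i}\rho_{i,k}\mathbf 1\{x_i\ge z_{i,k-1}\}$.*

*(c) $\Pr(X_i>z_{i,k+1}+u)\le\exp(-9\cdot2^k-9u/\tau_i)$ for $0\le k\le k_i$ and $u\ge0$.*

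*Proof.* (a) The function $L(y)=|V(y)|$ is the integral over $\omega\in\Omega$ of the largest $(y_i-z_{i,k})_+$ among pairs with $\omega\in U_{i,k}$. It is piecewise linear. Off finitely many hyperplanes, $\partial_iL$ is the length of the set on which this maximum is positive and attained by arm $i$. These sets are disjoint, and the set of arm $i$ lies in circles of agents holding $i$. Hence $\nabla L\in\mathcal P_1$.

Differentiating $F(x)=c\int_{v\ge0}w(x+v)\,dv$ shows that $\lambda(x)$ is the $w$-weighted average of $10(\rho_{i,0})_i+10\nabla L(y)$ over $y\ge x$. This proves (a). It also gives
$$10\rho_{i,0}\le\lambda_i\le10\sum_k\rho_{i,k}.$$

(b) Let $k\le k_i$ be the largest index with $x_i\ge z_{i,k-1}$. If $k=k_i$, the last display suffices. Otherwise $x_i<z_{i,k}$. For $y_i\in[x_i,x_i+h_{i,k}]$, the slope of $-\log w$ in $y_i$ is then at most $\sigma=10\sum_{l\le k}\rho_{i,l}$. Therefore
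$$\frac1{\lambda_i(x)}=\int_0^\infty\frac{\partial_iF(x+ve_i)}{\partial_iF(x)}\,dv\ge\int_0^{h_{i,k}}e^{-\sigma v}dv\ge\frac1{\sigma+1/h_{i,k}}.$$
Since $1/h_{i,k}\le\rho_{i,k}$, the claim follows.

(c) By (3), it is enough to show $\Pr(X_i>z_{i,k}+v)\le e^{-9\rho_{i,k}v}$ for $v\ge0$, and then take $v=h_{i,k}+u$. For $k=0$, integrate the inequality $F(x+ve_i)\le e^{-10\rho_{i,0}v}F(x)$. For $k\ge1$, the event implies $V(Y)\supseteq U_{i,k}\times[0,v)$, and Lemma 1 applies. ∎

We now define a *step* from $x$ in coordinate $i$, with sign $\xi\in\{-1,1\}$ and stake $\eta\in(0,1/2]$. Let $F_0$ be the value of $F$ when $x_i$ is replaced by 0, and let
$$v=\frac{F(x)}{1+\eta\xi}.$$
If $v>F_0$, redraw $v$ uniformly from $[F_0/(1+\eta),F_0]$. Then move $x_i$ to the unique position $x_i'$ at which $F$ equals $v$.

In both cases $v\le F(x)/(1+\eta\xi)$. Convexity of $F$ in $x_i$ therefore gives
$$x_i'-x_i\ge\frac{F(x)-v}{\lambda_i(x)F(x)}\ge\frac{\eta\xi-\eta^2}{(1-\eta^2)\lambda_i(x)}.\tag{5}$$

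A *fair walk* with speed $\alpha\le1/20$ and stakes $(\eta_i)$ starts at $X_0\sim F$. In round $t$, given the past, it selects at most one coordinate, choosing $i$ with probability $\alpha\lambda_i(X_{t-1})$. It then makes a step in that coordinate with stake $\eta_i$ and a uniformly random sign.

**Lemma 3** *In a fair walk, every $X_t$ has density $F$. If $\alpha\eta_i^2\le\tau_i/(2T)$, then $\mathbb E\max_{t\le T}\lambda_i(X_t)\le242/\tau_i$.*

*Proof.* Fix $i$ and the other coordinates. The mass that makes a step in coordinate $i$ is $\alpha\lambda_iF\,dx_i=-\alpha\,\partial_iF\,dx_i$. In the variable $F(x)$, this is $\alpha$ times Lebesgue measure on $(0,F_0]$. It thus suffices to check that a step preserves Lebesgue measure. The image has three parts:

- The sign $+1$ gives density $(1+\eta)/2$ on $(0,F_0/(1+\eta)]$.
- The sign $-1$ without redrawing gives density $(1-\eta)/2$ on $(0,F_0]$.
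- The redrawn mass $\eta F_0/2$ gives density $(1+\eta)/2$ on $[F_0/(1+\eta),F_0]$.

These densities add up to 1, which proves stationarity.

By (5), the conditional drift of $X_{t,i}$ is at least $-\tau_i/T$. For any $z$, it follows that
$$(X_{t,i}-z)_++\frac{\tau_i}T\sum_{u<t}\mathbf 1\{X_{u,i}>z\}$$
is a nonnegative submartingale. For $3\le k\le k_i$, take $z=z_{i,k-2}$. Doob's inequality, Lemma 2(c) and $h_{i,k-2}\ge2^{2-k}\tau_i$ give
$$\Pr\Big(\max_tX_{t,i}\ge z_{i,k-1}\Big)\le\frac{\mathbb E(X_i-z)_++\tau_i\Pr(X_i>z)}{h_{i,k-2}}\le2^{k-1}e^{-9\cdot2^{k-3}}.$$
By Lemma 2(b) and (3),
$$\mathbb E\max_t\lambda_i(X_t)\le\frac{11}{\tau_i}\Big(1+4+16+\sum_{k\ge3}4^k2^{k-1}e^{-9\cdot2^{k-3}}\Big)\le\frac{242}{\tau_i}.\qquad\blacksquare$$

### E.4 A Proof for Theorem 1

Fix a policy that achieves $B$, and include its random seed in the history. We extract a plan from its behavior in three steps.

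We use the standard change-of-measure inequality [20]. Suppose two instances $\Pr,\Pr'$ differ only in arm $i$, whose means are $p,p'$. Let $S$ be a bounded stopping time, and let $E$ be determined by the history up to $S$. Then
$$\mathrm{kl}(p,p')\;\mathbb E[\text{observations of $i$ up to }S]\ge\mathrm{kl}\big(\Pr(E),\Pr{}'(E)\big).\tag{6}$$

(1) *Instances.* Put $\bar B_i=\max\{B_i,B_2\}$ and $\varepsilon_i=512\bar B_i/T\le0.006$. In instance 0, arm 1 has mean $1/2$ and arm $i\ge2$ has mean $1/2-\varepsilon_i$. Instance $i\ge2$ raises the mean of arm $i$ by $2\varepsilon_i$. Instance 1 lowers the mean of arm 1 by $2\varepsilon_1$, which makes arm 2 optimal. In either direction, the changed arm has divergence at most $20\varepsilon_i^2$.

For $i\ge2$, let $E_i$ be the event that arm $i$ is pulled more than $T/2$ times. Let $E_1$ be the event that arm 1 is pulled at most $T/2$ times. In instance $i$, the complement of $E_i$ costs at least $\varepsilon_iT/2=256\bar B_i$, so $\Pr_i(E_i)\ge255/256$.

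Let $q_i=\Pr_0(E_i)$, which is positive by absolute continuity. The guarantee in instance 0 gives $\sum_{i\ge2}256\bar B_iq_i\le B_1$ and $256\bar B_1q_1\le B_1$. Hence
$$q_i\le\frac1{256},\qquad\sum_i\bar B_iq_i\le\frac{B_1}{128}.\tag{7}$$
By (6) and Pinsker's inequality, arm $i\ge2$ receives at least $1/(20\varepsilon_i^2)$ pulls in expectation in instance 0. Thus $B_1\ge\sum_{i\ge2}1/(20\varepsilon_i)$, and so
$$\sum_iT/\bar B_i\le20480\,B_1.\tag{8}$$

(2) *Depths.* Let $k_i$ be the least integer with $2^{k_i}\ge\log(1/q_i)$. Let $r_t(i)$ be the probability, given the history before round $t$, that arm $i$ is observed in that round. Then $r_t\in\mathcal P_1$, and $r_t$ is the same function of the history in all instances.

Fix $i$ and define
$$J_t=20\varepsilon_i^2\sum_{u\le t}r_u(i),\qquad S_k=\max\{t\le T:J_t\le2^k/16\}\ \ (k\ge0),\qquad S_{-1}=0.$$
Since $J$ is predictable, each $S_k$ is a stopping time. Combine (6) with $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. For every event $E$ determined by time $S_k$, this gives
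$$\Pr{}_i(E)\ge\tfrac14\quad\Longrightarrow\quad\Pr{}_0(E)\ge\tfrac1{16}e^{-2^k/4}.\tag{9}$$

We claim that $\Pr_i(S_{k_i}<T)\ge1/2$. Otherwise (9) applies to $E_i\cap\{S_{k_i}=T\}$. Since $2^{k_i}<2\log(1/q_i)$, it gives $q_i>\sqrt{q_i}/16$, which contradicts (7).

(3) *Rates.* For $0\le k\le k_i$, let
$$\ell_{i,k}=4\,\mathbb E_i[S_k-S_{k-1}]+2^{-k}T,\qquad\text{so that}\quad\sum_k\ell_{i,k}\le6T.$$
By the claim and Markov's inequality, the event $\{S_k<T,\ S_k-S_{k-1}\le\ell_{i,k}\}$ has $\Pr_i$-probability at least $1/4$. So (9) applies to it. On this event $J_{S_k}-J_{S_{k-1}}\ge2^k/64$, because the increments of $J$ are at most $1/64$.

Regard $r_t$ as constant on $(t-1,t]$, and cut $(0,T]$ into $2^k$ equal windows. On the same event, the windows meeting $(S_{k-1},S_k]$ have total length at most $3\ell_{i,k}$. In one of them, the average of $r_t(i)$ is therefore at least
$$u_{i,k}=\frac{2^k}{3840\,\varepsilon_i^2\ell_{i,k}}.$$

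Now run the policy on instance 0 and choose a window uniformly. Let $\bar r\in\mathcal P_1$ be the average rate vector in this window, and let $\bar a$ be the corresponding average 1-assignment. This experiment does not depend on $i$. For every arm with $k_i\ge k$,
$$\Pr{}_0(\bar r_i\ge u_{i,k})\ge\pi_k:=2^{-k}e^{-2^k/4}/16.$$

For these arms, put $a_{ij}=\frac1{21}\mathbb E_0[\bar a_{ij}\mid\bar r_i\ge u_{i,k}]$, and put $a_{ij}=0$ for the others. Then $\sum_ia_{ij}\le1/(21\pi_k)\le N_k$, so $a$ is an $N_k$-assignment. Its rates satisfy $\rho_{i,k}\ge u_{i,k}/21$. We have obtained a plan with
$$\sum_k\frac{2^k}{\rho_{i,k}}\le21\cdot3840\cdot6\,\varepsilon_i^2T\le\frac{(10^6\bar B_i)^2}T.$$
This is (1) with $\beta_i=10^6\bar B_i$. Since $e^{-2^{k_i}}\le q_i$, inequalities (7) and (8) give (2) for $10^6B$. ∎

### E.5 A Proof for Theorem 2

**Reductions.** If $\beta_1>T/2$, then $B_i>T/2$ for all $i\ge2$, and always pulling arm 1 suffices. Otherwise, we ignore every arm with $\beta_i>T/2$, since the regret against it is at most $T\le2B_i$. We may thus assume that all $\beta_i\le T/2$.

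We may also assume binary rewards. The agents can replace an observed reward $g$ by a Bernoulli variable of mean $g$, which amounts to facing a randomized binary adversary with the same expected regret.

We now have a finite zero-sum game. The opponent chooses a deterministic adversary and a comparator $i^*$, and receives $R_T(i^*)-10^4B_{i^*}$. By von Neumann's minimax theorem, it suffices to fix any prior over these choices and find a policy with expected regret at most $10^4\,\mathbb EB_{i^*}$.

Let $\mathcal F_t$ contain everything the agents have observed or drawn by the end of round $t$. Let $\mathcal G_t$ also contain the opponent's choice. Note that $g_t$ is $\mathcal G_{t-1}$-measurable.

**The policy.** Define the $\mathcal F_{t-1}$-measurable quantities
$$m_t(i)=\mathbb E[g_t(i)\mid\mathcal F_{t-1}],\qquad\Delta_t(i)=\max_{i'}m_t(i')-m_t(i),\qquad D_t(i)=\sum_{u\le t}\Delta_u(i).$$
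The *tier* $s_t(i)$ is the least integer $s\ge0$ with $D_t(i)\le650\cdot4^s\beta_i$. It is nondecreasing in $t$.

For each $s\ge0$, the agents maintain a state $X^s_t$, starting from $X_0^s\sim F$, with speed and stakes
$$\alpha_s=8^{-s}/40,\qquad\eta_{i,s}=\min\{1/2,\ 8^{s/2}\beta_i/T\}.$$
If arm $i$ can reach tier $s$, then $s=0$ or $650\cdot4^{s-1}\beta_i<T$. In both cases $\eta_{i,s}=8^{s/2}\beta_i/T$.

Let $\chi_{1,0}=-1$, and let $\chi_{i,s}=1$ otherwise. Round $t$ has three parts.

1. The active agent selects at most one $(i,s)$, with $i$ local, so that the overall probability of $(i,s)$ is $\alpha_s\lambda_i(X^s_{t-1})$. This is possible by Lemma 2(a), because $20\sum_s\alpha_s<1$.
2. If $(i,s)$ is selected and $s=s_t(i)$, the agent pulls $i$ and draws $\xi\in\{-1,1\}$ with mean $\chi_{i,s}(g_t(i)-m_t(i))$. In every other case, it pulls an arm with $\Delta_t=0$ and draws $\xi$ uniformly.
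3. If $(i,s)$ was selected, $X^s$ makes a step in coordinate $i$ with sign $\xi$ and stake $\eta_{i,s}$.

Given $\mathcal F_{t-1}$, the selection is independent of $g_t$, so the sign is uniform. Hence **each $X^s$ is a fair walk, whatever the prior is**. Lemma 3 applies because $\alpha_s\eta_{i,s}^2\le\tau_i/(40T)$.

The same independence gives $\mathbb Eg_t(I_t)=\mathbb Em_t(I_t)$. Write
$$\Xi_s(i)=\sum_t\big(g_t(i)-m_t(i)\big)\mathbf 1\{s_t(i)=s\}.$$
The expected regret then equals
$$\mathbb E\sum_t\Delta_t(I_t)+\mathbb E\Big[\sum_s\Xi_s(i^*)-D_T(i^*)\Big].\tag{10}$$

**Part I: the cost of exploration.** The gaps of arm $i$ over its rounds in tier $s$ sum to at most $650\cdot4^s\beta_i$. By Lemma 3 and (2),
$$\mathbb E\sum_t\Delta_t(I_t)\le\sum_{i,s}\alpha_s\cdot\frac{242}{\tau_i}\cdot650\cdot4^s\beta_i=7865\sum_i\frac T{\beta_i}\le7865B_1.\tag{11}$$

**Part II: the prediction error.** Given the opponent's choice, the signs are biased, and an underestimated arm drifts upward. Stationarity limits how far it can go.

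Fix an arm $i$ and a tier $s$ that it can reach. Write $\eta=\eta_{i,s}$ and
$$b_t=\chi_{i,s}\big(g_t(i)-m_t(i)\big)\mathbf 1\{s_t(i)=s\}.$$
Given $\mathcal G_{t-1}$, a step of $X^s$ in coordinate $i$ has probability $\alpha_s\lambda_i(X^s_{t-1})$, and its sign has mean $b_t$. The factor $\lambda_i$ cancels in (5), which gives
$$b_t\le\eta+\frac{1-\eta^2}{\alpha_s\eta}\,\mathbb E\big[X^s_{t,i}-X^s_{t-1,i}\mid\mathcal G_{t-1}\big].$$

Let $H$ be any event determined by $i^*$. Multiply by $\mathbf 1_H\mathbf 1\{s_t(i)\ge s\}$, which is $\mathcal G_{t-1}$-measurable and nondecreasing in $t$. Sum over $t$ and take expectations. The increments telescope and the states are nonnegative, so
$$\mathbb E[\mathbf 1_H\chi_{i,s}\Xi_s(i)]\le8^{s/2}\beta_i\,\mathbb E\Big[\mathbf 1_H\mathbf 1\{s_T(i)\ge s\}\Big(1+\frac{40X^s_{T,i}}{\tau_i}\Big)\Big].$$

Since $X^s_T\sim F$, Lemma 2(c) and (3) give
$$\mathbb E\big(X^s_{T,i}-(3+s)\tau_i\big)_+\le\frac{\tau_i}9e^{-9\cdot2^{k_i}-9s}.$$
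Using $(121+40s)8^{s/2}\le121\cdot4^s$, we obtain
$$\mathbb E[\mathbf 1_H\chi_{i,s}\Xi_s(i)]\le121\cdot4^s\beta_i\Pr\big(H,\ s_T(i)\ge s\big)+5\cdot2^{-s}\beta_ie^{-2^{k_i}}.\tag{12}$$
For an unreachable tier, $\Xi_s(i)=0$ and (12) holds trivially.

For $(i,s)\ne(1,0)$, apply (12) with $H=\{i^*=i\}$. For $(1,0)$, note that $\Xi_0(1)$ is a sum of $\mathcal F_t$-martingale differences and has mean zero. Hence
$$\mathbb E[\mathbf 1\{i^*=1\}\Xi_0(1)]=\mathbb E[\mathbf 1\{i^*\ne1\}\chi_{1,0}\Xi_0(1)],$$
and we apply (12) with $H=\{i^*\ne1\}$.

Let $s^*=s_T(i^*)$. If $s^*\ge1$, the definition of tiers gives
$$\sum_{s\le s^*}121\cdot4^s\beta_{i^*}\le162\cdot4^{s^*}\beta_{i^*}\le D_T(i^*).$$
If $s^*=0$, the only main term of the comparator is $121\beta_{i^*}$, and it is absent when $i^*=1$. Therefore
$$\mathbb E\Big[\sum_s\Xi_s(i^*)-D_T(i^*)\Big]\le121\,\mathbb E\big[(\beta_{i^*}+\beta_1)\mathbf 1\{i^*\ne1\}\big]+10\sum_i\beta_ie^{-2^{k_i}}\le252\,\mathbb EB_{i^*}.$$
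The last step uses (2) and $\max\{\beta_1,\beta_i\}\le B_i$ for $i\ge2$. Together with (10) and (11), this bounds the regret by $10^4\,\mathbb EB_{i^*}$. ∎

### E.6 A Proof for Theorem 3

Let $\mathcal K'=\{i:B_i\le10^{-5}T\}$. Every policy satisfies $R_T(i)\le T\le10^{10}B_i$ for $i\notin\mathcal K'$. If $|\mathcal K'|\le1$, always pulling arm 1 suffices.

Otherwise, delete the arms outside $\mathcal K'$ from the network. The restriction of $B$ remains stochastically achievable. Indeed, we can simulate the original policy with the deleted arms having mean zero, and pull an arbitrary remaining arm whenever it asks for a deleted one. Theorems 1 and 2, applied to the smaller network, give the required policy. ∎

## F Application to Specific Networks

For a plan, call $\sum_k2^k/\rho_{i,k}$ the *time* of arm $i$. Let $\gamma$ be the infimum of the largest time over all plans with $\sum_ie^{-2^{k_i}}\le1$. Since $\sum_i\rho_{i,0}\le1$, we always have $\gamma\ge K$.

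**Corollary 1** *Up to universal constants, the stochastic and the adversarial minimax regrets both equal $\min\{T,\sqrt{\gamma T}\}$.*

*Proof.* Take a plan with all times at most $2\gamma$, and let $\beta_i=\sqrt{2\gamma T}$. The constant vector $B_i=2\beta_i$ is admissible, so Theorem 2 gives the upper bound. Conversely, suppose a constant $B\le10^{-5}T$ is stochastically achievable. Theorem 1 gives a plan with $\beta_i=10^6B$, and (1) and (2) yield $\gamma\le10^{12}B^2/T$. ∎

The next corollary is the adversarial form of the message of [1]: the only action rate that matters is that of the agents holding the comparator.

**Corollary 2** *Let $n=\max_j|\mathcal K_j|$. One policy guarantees, for every adversary and every arm $i$,*
$$R_T(i)=O\left(\sqrt{KT}+\sqrt{\frac{T\,\big(n+\log(K/\Theta_i)\big)}{\Theta_i}}\right).$$

*Proof.* At level $k$, use $a_{ij}=\min\{1,N_k/n\}$ for $i\in\mathcal K_j$. Since $\sum_k2^k/N_k\le2$, the time of arm $i$ is at most $(2n+2^{k_i+1})/\Theta_i$. Take the least $k_i$ with $2^{k_i}\ge2\log(2K/\Theta_i)$, and set
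$$\tau_i=4K+\frac{2n+2^{k_i+1}}{\Theta_i},\qquad B_i=\beta_i=\sqrt{T\tau_i}\ge2\sqrt{KT}.$$
Then $\sum_iT/\beta_i\le\sqrt{KT}/2$. Also $\tau_i\le8K2^{k_i}/\Theta_i$. Using $\sqrt m\,e^{-m}\le e^{-m/2}$ with $m=2^{k_i}$, we get $\beta_ie^{-2^{k_i}}\le\sqrt{2KT}/K$. Hence (2) holds, and Theorem 2 applies. ∎

**Balanced networks.** Suppose every agent has $n$ local arms and every arm has $\Theta_i=n/K$. The assignments above, with the least $k_i\ge0$ such that $2^{k_i}\ge\log K$, give $\gamma\le2K+4(K/n)\log K$. Conversely, any plan in the definition of $\gamma$ has an arm with $2^{k_i}\ge\log K$, and its rates are at most $n/K$. The adversarial minimax regret is therefore of order
$$\min\Big\{T,\ \sqrt{KT\big(1+\tfrac{\log K}n\big)}\Big\}.$$
For long horizons, order $\log K$ local arms per agent are thus necessary and sufficient to match unconstrained bandit feedback.

**Nested networks.** Let $K=N_d$ with $d\ge2$. For each $l=0,\dots,d$, split the arms into consecutive blocks of size $N_l$. Make each block the local set of one agent of rate $2^l/A$, where $A=K\sum_{l\le d}2^l/N_l\in[K,2K]$. Here every arm has $\Theta_i$ of order $(\log K)/K$, as in a balanced network with $\gamma$ of order $K$. Nevertheless, $\gamma$ is of order $K\log\log K$.

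For the upper bound, take $k_i=d$ and use the agents of layer $k$ at level $k$. This gives $\gamma\le(d+1)A$.

For the lower bound, $N_{l+1}\ge4N_l$ implies that every plan satisfies
$$\sum_i\rho_{i,k}\le\sum_l2^l\min\{1,N_k/N_l\}\le3\cdot2^k.$$
If $\sum_ie^{-2^{k_i}}\le1$, at most $e^{2^{d-2}}\le K/2$ arms have depth below $d-1$. By the Cauchy–Schwarz inequality, the average of $2^k/\rho_{i,k}$ over the other arms is at least $K/6$ for each $k<d$. Hence $\gamma\ge dK/6$, and the adversarial minimax regret is of order $\min\{T,\sqrt{KT\log\log K}\}$.

We leave open whether the guarantee of Theorem 2 can be attained in polynomial time, or without knowing the network.
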